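# Decentralized Stochastic Optimization with Compression Is Equivalent to Averaging on Every Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods for decentralized optimization with compressed communication keep improving, but it has remained unclear how fast such a method can be on a given network. We answer this question, up to logarithmic factors, for smooth non-convex stochastic problems in high dimension under arbitrary data heterogeneity. The network may be any directed graph with any link capacities, and messages may be encoded in any way. The optimal number of rounds is

$$\widetilde\Theta\Big(\tau+\frac{LF^0}{\varepsilon^2}\,\sup_{R\ge1}\frac{\mathsf A(R)}{R}\Big).$$

Here $\tau$ is the time to send one model between the worst pair of clients, and $\mathsf A(R)$ is the time to solve a single noisy averaging problem to relative accuracy $1/R$. The upper bound is attained by a simple method, **DyaTrack**. The lower bound converts any optimization algorithm into an averaging protocol. For clients that broadcast one compressed message per round, we derive the optimal rate in closed form on every vertex-transitive graph.

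## 1 Introduction

In decentralized training, $n$ clients minimize the average of their losses while sending short messages to their neighbors. Islamov, Gao and Stich [1] showed that linear speed-up is possible here without any bound on heterogeneity. Their method MoTEF needs

$$O\Big(\frac{\sigma^2}{n\varepsilon^4}+\frac{\sigma}{\alpha\rho^{5/2}\varepsilon^3}+\frac1{\alpha\rho^3\varepsilon^2}\Big)LF^0$$

rounds, where $\alpha$ is the compression level and $\rho$ is the spectral gap. They ask whether better tracking mechanisms can improve the dependence on the network, and whether local steps can help.

Behind these questions is a more basic one: *given a network and its bit budget, how fast is the best algorithm?* An answer must account for every compressor and every way of carrying information between iterations. It should also cover asymmetric communication. Uplinks are often slower than downlinks, and a client that broadcasts, as in MoTEF, receives more bits than it sends.

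We show that the answer is determined by the one-shot averaging problem. Our contributions are as follows.

- **Averaging gives optimization.** DyaTrack turns arbitrary averaging protocols into an optimization method. The protocols need not be linear or unbiased, preserve the mean, or produce agreement (Theorem 1).
- **Optimization gives averaging.** On every directed network, any optimization algorithm yields averaging protocols of the corresponding speed (Theorem 2). Hence momentum, error feedback, local steps and adaptive compression can improve on DyaTrack with the best averaging protocols by at most logarithmic factors.
- **Explicit rates.** We determine the optimal rate in the broadcast model on all vertex-transitive graphs (Theorem 3 and Table 1).

**Table 1.** Rounds per unit of $LF^0/\varepsilon^2$ in the broadcast model with $\sigma=0$. Logarithms and the start-up time are omitted. We identify Top-K at level $\alpha$ with $\alpha d$ bits per round, ignoring the word length.

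| Graph | MoTEF bound [1] | Optimal (Theorem 3) |
|---|---|---|
| Ring | $n^6/\alpha$ | $n+1/\alpha$ |
| Two-dimensional torus | $n^3/\alpha$ | $\sqrt n+1/\alpha$ |
| Ring with $k$ nearest neighbors | $(n/k)^6/\alpha$ | $n/k+1/(\alpha\min\{k,\sqrt n\})$ |
| Complete graph | $1/\alpha$ | $1+1/(\alpha\sqrt n)$ |

### 1.1 Related works

**Compressed methods.** CED-EF [2] improves the network dependence of the transient time of MoTEF. With a server and a free downlink, MARINA [3] gains a factor $\sqrt n$ from independent compression. Shadowheart SGD [4] has a term that mixes noise and compression. Both effects appear in Theorem 3.

**Lower bounds for restricted methods.** The chain constructions of [5, 6] give lower bounds for worst-case graphs [7] and worst-case compressors [8]. The closest work is by Tyurin [9], following his result for the server setting [10]. He determines near-optimal times on every network with symmetric links, for zero-respecting methods whose sparsification pattern does not depend on the data. In the heterogeneous case he assumes only that the global function is smooth, and the answer is governed by the minimum cut. We allow directed links and all algorithms, under the local smoothness assumption of [1]. Unlike [9], we do not treat identical data or unequal computation speeds.

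**Mean estimation.** Communication-constrained mean estimation has its own theory [11, 12, 13]. Embedding one such problem in a quadratic objective gives bit lower bounds for optimization [14], but these lack the factor $LF^0/\varepsilon^2$. Our reduction recovers that factor.

**Borrowed tools.** The schedule of DyaTrack is the binary-tree counter [15]; nested gradient differences also appear in [16]. Modular encoding is used in [17]. We also use network coding [18, 19], its duality with summation [20], moving cuts [21], ball growing [22], and packings of connected dominating sets [23]. Hiding one instance among simulated ones is the standard direct-sum device, used for mean estimation in [11].

## 2 Problem setup

We minimize $f(x)=\frac1n\sum_{i=1}^nf_i(x)$ over $\mathbb R^d$, where $n\ge2$.

**Assumption 1.** Each $f_i$ is $L$-smooth, and $f(0)-\inf f\le F^0$.

**Assumption 2.** Client $i$ has an oracle that uses fresh randomness at each call, with $\mathbb E g_i(x)=\nabla f_i(x)$ and $\mathbb E\|g_i(x)-\nabla f_i(x)\|^2\le\sigma^2$.

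A *network* is a finite directed graph whose nodes are the $n$ clients and, possibly, relays without data. Every client can reach every other. Each arc $e$ has a rate $\alpha_e>0$.

In one round, each client makes one oracle call, and then each arc $e$ carries $\lfloor\alpha_ed\rfloor$ bits. Queries, messages and outputs are arbitrary measurable functions of a node's history and of shared randomness. The network and the problem parameters are known.

**Definition 1 (optimization time).** $T^\star$ is the least $T$ such that, for all sufficiently large $d$, some $T$-round algorithm gives every client $i$ a point with $\mathbb E\|\nabla f(x_i)\|\le\varepsilon$ on every instance satisfying Assumptions 1 and 2.

This is the first-moment criterion of [6]. Our lower bounds therefore also hold for the criterion $\mathbb E\|\nabla f(x_i)\|^2\le\varepsilon^2$.

In the *averaging problem* of radius $R$, client $i$ draws one independent sample per round from an unknown distribution on $\mathbb R^d$. This distribution has mean $w_i$ with $\|w_i\|\le R\varepsilon$, and variance at most $\sigma^2$. The clients must output $y_1,\dots,y_n$ with

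$$\frac1n\sum_i\mathbb E\|y_i-\bar w\|\le\varepsilon,\qquad \bar w=\frac1n\sum_iw_i .$$

**Definition 2 (averaging cost).** $\mathsf A(R)$ is the least number of rounds that suffices for this problem for all sufficiently large $d$. We set

$$\Gamma=\sup_{R\ge1}\mathsf A(R)/R .$$

The number $\Gamma$ depends only on the network and on $\sigma/\varepsilon$.

The *time-expanded network* has nodes $(u,k)$ for $0\le k\le t$. It has an arc $(u,k-1)\to(u',k)$ of capacity $\alpha_e$ for each $e=(u,u')$, and arcs $(u,k-1)\to(u,k)$ of infinite capacity. Let $\Phi_t(S,i)$ be its maximum flow from $S\times\{0\}$ to $(i,t)$. The *start-up time* $\tau$ is the least $t$ with $\Phi_t(\{l\},i)\ge1$ for all clients $l,i$.

## 3 The Algorithm and Theoretical analysis

### 3.1 Notation

Let $K=LF^0/\varepsilon^2$ and $\lambda=\log(2nK)$. Throughout, $K$ exceeds a sufficiently large absolute constant. The letters $c,C$ denote positive absolute constants, and $\widetilde\Theta$ hides fixed powers of $\lambda$. A bar denotes the average over clients.

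In the algorithm and the proofs we rescale so that $L=\varepsilon=1$ and $F^0=K$. The symbol $o(1)$ refers to $d\to\infty$ with all other parameters fixed.

### 3.2 Convergence of DyaTrack

The method performs **dya**dic **track**ing of both the model and the gradient. Changes over long time intervals are averaged rarely but to high relative accuracy.

For $t\ge1$, let $\ell(t)$ be the largest power of two dividing $t$, and let $t^-=t-\ell(t)$. In iteration $t$, $\mathrm{Avg}_i$ denotes the output at client $i$ of an averaging protocol with accuracy $\eta$ for means of norm at most $\gamma\ell(t)$. This output is projected onto the ball of radius $\gamma\ell(t)$.

> **Algorithm 1: DyaTrack**
>
> **Input:** $\gamma=1/4$, $q=\lceil\log_2(16K)\rceil$, $\eta=1/(16q+8)$.
>
> Set $p_i^0=x_i^0=0$. Compute an estimate $m_i^0$ of $\nabla f(0)$ with expected error at most $\eta$.
>
> **For** $t=1,\dots,2^q-1$, each client $i$ sets
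>
> 1. $p_i^t=p_i^{t-1}-\gamma\, m_i^{t-1}/\|m_i^{t-1}\|$, with $0/0=0$;
> 2. $x_i^t=x_i^{t^-}+\mathrm{Avg}_i\big((p_l^t-p_l^{t^-})_{l}\big)$;
> 3. $m_i^t=m_i^{t^-}+\mathrm{Avg}_i\big((g_l(x_l^t)-g_l(x_l^{t^-}))_{l}\big)$.
>
> **Output** a common estimate of $\bar p^{\,t}$ with expected error at most $1/4$, for $t$ uniform in $\{0,\dots,2^q-1\}$.

**Theorem 1 (convergence of DyaTrack).** On every network, Algorithm 1 can be implemented so as to give

$$T^\star\le C\lambda^4\,(\tau+K\Gamma).$$

### 3.3 Optimality of DyaTrack

Our main result is the converse.

**Theorem 2 (optimization is as hard as averaging).** On every network,

$$T^\star\ge c\lambda^{-3}\,(\tau+K\Gamma).$$

Consequently $T^\star=\widetilde\Theta\big(\tau+\Gamma LF^0/\varepsilon^2\big)$.

The proof places about $K/R$ averaging problems in one objective, so that each becomes visible only after the previous one is solved. A fast optimizer must solve one of them quickly.

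This gives only a weak protocol, in which some client holds, possibly without knowing it, a vector correlated with the average. That client may be unable to transmit the vector quickly. We therefore prove that successes can be spread over many clients, and that these clients can pool their pieces at the required speed.

### 3.4 Optimal rates in the broadcast model

In the *broadcast model* on an undirected graph, each client sends one message of $\lfloor\alpha d\rfloor$ bits per round to all its neighbors. To represent this as a network, give each client an arc of rate $\alpha$ to a private relay, and give that relay an arc of rate $\alpha$ to each neighbor. The two descriptions agree up to a factor of two in time.

**Theorem 3.** In the broadcast model on a connected vertex-transitive graph of degree $k$ and diameter $D$,

$$T^\star=\widetilde\Theta\left(\frac1\alpha+\Big(\frac{\sigma^2}{n\varepsilon^4}+\frac{\sigma}{\sqrt{\alpha n}\,\varepsilon^3}+\frac{D}{\varepsilon^2}+\frac{1}{\alpha\min\{k,\sqrt n\}\,\varepsilon^2}\Big)LF^0\right).$$

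**Discussion of the convergence rate.** Distance and compression contribute additively. A larger degree reduces the cost of compression until $k\approx\sqrt n$, and no further. Apart from start-up, the theorem determines when linear speed-up is possible: the first term in parentheses must dominate the other three, up to logarithms.

The supremum over $R$ in $\Gamma$ is essential. Take the complete graph with $\sigma=0$. Averaging to constant relative accuracy costs $\widetilde O(1+1/(\alpha n))$ rounds, and sending one whole vector costs $\Theta(1+1/\alpha)$. The optimal cost per step is $\widetilde\Theta(1+1/(\alpha\sqrt n))$, and its second term comes from $R\approx\sqrt n$.

## 4 Conclusion and Outlook

On every network, compressed non-convex optimization reduces to averaging, and the reduction loses only logarithmic factors.

The result concerns the high-dimensional limit on a fixed, known network, and it does not charge for arithmetic. The upper bound chooses its own encoding, so it is not a guarantee for a prescribed contractive compressor. We do not give a closed form for $\Gamma$ on general directed networks. Finding one is now a question about mean estimation alone.

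## References

[1] R. Islamov, Y. Gao, S. Stich. Towards faster decentralized stochastic optimization with communication compression. arXiv:2405.20114.

[2] S. Alghunaim, K. Yuan. CED-EF: Compressed exact diffusion with error feedback for multi-agent learning. arXiv:2608.23013.

[3] E. Gorbunov, K. Burlachenko, Z. Li, P. Richtárik. MARINA: Faster non-convex distributed learning with compression. ICML 2021.

[4] A. Tyurin, M. Pozzi, I. Ilin, P. Richtárik. Shadowheart SGD. NeurIPS 2024.

[5] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Math. Program., 2020.

[6] Y. Arjevani et al. Lower bounds for non-convex stochastic optimization. Math. Program., 2023.

[7] Y. Lu, C. De Sa. Optimal complexity in decentralized training. ICML 2021.

[8] X. Huang, Y. Chen, W. Yin, K. Yuan. Lower bounds and nearly optimal algorithms in distributed learning with communication compression. NeurIPS 2022.

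[9] A. Tyurin. Optimality in decentralized optimization under bandwidth constraints. arXiv:2603.20735.

[10] A. Tyurin. Proving the limited scalability of centralized distributed optimization via a new lower bound construction. arXiv:2506.23836.

[11] A. Garg, T. Ma, H. Nguyen. On communication cost of distributed statistical estimation and dimensionality. NeurIPS 2014.

[12] A. Suresh, F. Yu, S. Kumar, H. B. McMahan. Distributed mean estimation with limited communication. ICML 2017.

[13] L. Barnes, Y. Han, A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. JMLR, 2020.

[14] D. Alistarh, J. Korhonen. Towards tight communication lower bounds for distributed optimisation. arXiv:2010.08222.

[15] C. Dwork, M. Naor, T. Pitassi, G. Rothblum. Differential privacy under continual observation. STOC 2010.

[16] D. Zhou, P. Xu, Q. Gu. Stochastic nested variance reduction for nonconvex optimization. NeurIPS 2018.

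[17] Y. Lu, C. De Sa. Moniqua: Modulo quantized communication in decentralized SGD. ICML 2020.

[18] R. Koetter, M. Médard. An algebraic approach to network coding. IEEE/ACM Trans. Netw., 2003.

[19] T. Ho et al. A random linear network coding approach to multicast. IEEE Trans. Inf. Theory, 2006.

[20] B. Rai, B. Dey. On network coding for sum-networks. IEEE Trans. Inf. Theory, 2012.

[21] B. Haeupler, D. Wajc, G. Zuzic. Network coding gaps for completion times of multiple unicasts. FOCS 2020.

[22] B. Awerbuch. Complexity of network synchronization. J. ACM, 1985.

[23] K. Censor-Hillel, M. Ghaffari, F. Kuhn. A new perspective on vertex connectivity. SODA 2014.

## A Auxiliary results

For an integer function $\pi$ on the nodes, define

$$\operatorname{cost}(\pi)=\sum_{e=(u,u')}\alpha_e\,(\pi(u')-\pi(u)-1)_+ .$$

A finite cut of the time-expanded network has source side $\{(u,k):k\ge\pi(u)\}$ for some $\pi$ with values in $[0,t+1]$. Its capacity is $\operatorname{cost}(\pi)$. Clipping $\pi$ does not increase its cost, so max-flow min-cut gives

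$$\Phi_t(S,i)=\min\{\operatorname{cost}(\pi):\ \pi\le0\text{ on }S,\ \pi(i)>t\}.\tag{1}$$

The flow $\Phi_t(S,i)$ is monotone and subadditive in $S$, and superadditive in $t$.

We say that $y$ is *aligned* with $v$ if $\langle y,v\rangle>\frac12\|y\|\|v\|$. A *random sign vector* in $\mathbb R^d$ is uniform on $\{\pm d^{-1/2}\}^d$. By Hoeffding's inequality, a fixed vector is aligned with it with probability at most $e^{-d/8}$.

**Lemma 1.** Let $v$ be a random sign vector, and suppose that only the data of clients in $S$ depend on $v$. Suppose $\Phi_t(S,i)<1/8$. After $t$ rounds, let client $i$ produce a list whose length is bounded independently of $d$. Then the list contains a vector aligned with $v$ with probability $o(1)$.

*Proof.* Fix all randomness other than $v$. The list is determined by the at most $d/8$ bits crossing a minimum cut. Take a union bound, and note that $2^{d/8}e^{-d/8}\to0$. ∎

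We use the following form of the network coding theorem.

**Fact 1 [18, 19].** Consider an acyclic network whose arcs each carry one symbol of a finite field. Let source $l$ hold $k_l$ symbols, and let the field have more elements than there are sinks. Suppose every set $S$ of sources has a flow of value $\sum_{l\in S}k_l$ to each sink. Then a linear code delivers all symbols to all sinks.

Our fields do not depend on $d$. Rounding capacities to whole symbols therefore changes flows by a factor $1-o(1)$.

**Lemma 2.** Let $0<\eta\le1\le M$. Suppose the clients hold random vectors $a_i$ with $\mathbb E\|\bar a\|^2\le M^2$. In $O(\tau\log(2nM/\eta))$ rounds they can compute a common $y$ with $\mathbb E\|y-\bar a\|\le\eta$.

*Proof.* Choose a prime $P$ between $44nM^2/\eta^2$ and twice that number. By Fact 1, client 1 can send a vector in $\mathbb F_P^d$ to all clients in $O(\tau\log P)$ rounds. The same holds in the reversed network. Reversing that second code and transposing its local maps computes the transpose of $z\mapsto(z,\dots,z)$, which is summation. So all clients can learn a sum modulo $P$ in $O(\tau\log P)$ rounds.

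Let $Q$ be a shared uniformly random rotation. Each client rounds $\sqrt d\,Qa_i/\eta$ to an integer vector. The clients sum these modulo $P$, take representatives in $(-P/2,P/2)$, and multiply by $\eta/n$. This estimates $\zeta=\sqrt d\,Q\bar a$.

Put $H=P\eta/(2n)\ge22M^2/\eta$. A coordinate that does not wrap around has error at most $\eta/2$. If coordinate $k$ wraps around, then $|\zeta_k|\ge H/2$, and its error is at most $H+|\zeta_k|\le6\zeta_k^2/H$. We have $\mathbb E_Q\zeta_k^4\le3\|\bar a\|^4$. Undoing the scaling and rotation therefore gives expected error at most $\eta/2+11M^2/H\le\eta$. ∎

Applying Lemma 2 to empirical means gives

$$\mathsf A(R)\le C\big(\tau\log(2nR)+1+\sigma^2/n\big),\tag{2}$$

so $\Gamma$ is finite.

For a lower bound on $\Gamma$, fix a unit vector $e$ and an unknown common sign. Let each sample equal $\pm4e/p$ with probability $p=\min\{1,16/\sigma^2\}$, and zero otherwise. If a protocol has $r$ rounds with $nrp\le1/2$, then all samples vanish with probability at least $1/2$. Its expected error is then at least 2 for one of the signs. Hence

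$$\Gamma\ge\mathsf A(4)/4\ge c\,(1+\sigma^2/n).\tag{3}$$

## B Missing proof for Theorem 1

**Validity of the calls.** We have $\|p_l^t-p_l^{t^-}\|\le\gamma\ell(t)$. The projection gives $\|x_l^t-x_l^{t^-}\|\le\gamma\ell(t)$, so by smoothness the means in step 3 obey the same bound.

Divide the inputs by $\eta$, and average $O(\eta^{-2})$ oracle differences to form each sample. Conditionally on the past, each call is then an averaging problem of radius $\gamma\ell(t)/\eta\ge1$. It takes

$$O(\eta^{-2})\,\mathsf A(\gamma\ell(t)/\eta)=O(\eta^{-3}\ell(t)\Gamma)$$

rounds. Since $\sum_{t<2^q}\ell(t)=q2^{q-1}$, the loop takes $O(\lambda^4K\Gamma)$ rounds.

For the initial estimate, note that $\|\nabla f(0)\|^2\le2K$, and apply Lemma 2 to batches of size $O(1+\sigma^2/(n\eta^2))$. For the output, note that $\|\bar p^{\,t}\|\le CK$, and apply Lemma 2 again. By (3), these two steps take $O(\lambda\tau+\lambda^2\Gamma)$ rounds.

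**Accuracy.** The sequence $t,t^-,(t^-)^-,\dots$ reaches zero within $q$ steps. By telescoping, $x_i^t-\bar p^{\,t}$ is a sum of at most $q$ averaging errors. Likewise, $m_i^t-\frac1n\sum_l\nabla f_l(x_l^t)$ is a sum of at most $q+1$ errors. Smoothness then gives

$$\frac1n\sum_i\mathbb E\|m_i^t-\nabla f(\bar p^{\,t})\|\le(2q+1)\eta=\frac18 .$$

For any vectors $a,b$ we have $\langle a,b/\|b\|\rangle\ge\|a\|-2\|a-b\|$. Defining $p^{2^q}$ by step 1, we get for all $t<2^q$

$$\mathbb Ef(\bar p^{\,t+1})\le\mathbb Ef(\bar p^{\,t})-\gamma\,\mathbb E\|\nabla f(\bar p^{\,t})\|+\frac\gamma4+\frac{\gamma^2}2 .$$

Summing over $t$ bounds the average of $\mathbb E\|\nabla f(\bar p^{\,t})\|$ by $K/(\gamma2^q)+1/4+1/8\le5/8$. The output error adds at most $1/4$. ∎

## C Missing proofs for Theorem 2

Write $T=T^\star$, which is finite by Theorem 1.

### C.1 A hidden well

Let $\psi$ vanish on $(-\infty,0]$ and have derivative $\psi'(z)=8\,(\min\{z,3/4-z\})_+$. For a unit vector $v$, define

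$$\phi_v(y)=\psi\big(\langle y,v\rangle-\tfrac12\|y\|\big),\qquad W_v(y)=\tfrac12\|y\|^2-\phi_v(y).$$

**Lemma 3.** The following hold with constants independent of the dimension.

(a) The functions $\phi_v$ and $\nabla\phi_v$ are bounded and Lipschitz. Both vanish unless $y$ is aligned with $v$.

(b) $\|\nabla W_v(y)\|\ge c\,\operatorname{dist}(y,\{0,v\})$.

(c) $\|\nabla W_v(y)-\beta v\|\ge c\beta$ whenever $\|y\|\le3/4$ and $\beta>0$.

*Proof.* Put $z=\langle y,v\rangle-\|y\|/2$ and $\hat y=y/\|y\|$. Then $\nabla\phi_v=\psi'(z)(v-\hat y/2)$ and $0\le\psi'(z)\le\min\{3,4\|y\|\}$. So $\nabla\phi_v$ is continuous at zero, and the Hessian has norm at most 20 almost everywhere. Also $0\le\psi\le9/8$. This proves (a).

By rotational symmetry about $v$, parts (b) and (c) are statements in a plane. We have

$$\nabla W_v(y)=\big(\|y\|+\psi'(z)/2\big)\hat y-\psi'(z)v .$$

A nonzero critical point must satisfy $\hat y=v$ and $\psi'(z)=4z$, which forces $y=v$.

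On $\|y\|\le3/4$ the gradient is positively homogeneous of degree one. Near $v$ the Hessian of $W_v$ is at least $I$, because $\psi''<0<\psi'$ there and $z$ is concave in $y$. Everywhere, $\nabla W_v(y)-y$ is bounded. These facts give (b) near $0$, near $v$ and at infinity. Compactness gives it elsewhere.

For (c), let $G$ be the homogeneous extension of $\nabla W_v$ from $\|y\|\le3/4$. The equation $G(y)=v$ forces $\hat y=v$, but then $G(y)=-y$. So it has no solution. Since $\|G(y)\|\ge c\|y\|$, compactness gives $\inf_y\|G(y)-v\|>0$. Rescale by $\beta$. ∎

### C.2 From an optimizer to a weak averaging protocol

Call a tuple of client distributions an *$R$-input* if its means satisfy $\|w_i\|\le R$ and $1\le\|\bar w\|\le2$, and its variances are at most $64\sigma^2$.

**Lemma 4.** For $1\le R\le cK$ there is an integer $1\le r\le CRT/K$ such that the following holds for all large $d$. For every prior on $R$-inputs and every set $A$ of at least $n/R$ clients, there is an $r$-round protocol in which each client lists at most $r$ vectors. With probability at least $1/5$, some client in $A$ lists a vector aligned with $\bar w$.

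*Proof.* **The objective.** Let $N=\lfloor c_1K/R\rfloor\ge1$ for a small constant $c_1$. Draw $N$ independent inputs from the prior. Denote their means by $w_i^j$, and put $v_j=\bar w^j/\|\bar w^j\|$. Draw independent random sign vectors $u_1,\dots,u_N\in\mathbb R^{\lceil d/N\rceil}$.

The variable is $x=(y,a_1,\dots,a_N)$, with $y\in\mathbb R^d$ and $a_j\in\mathbb R^{\lceil d/N\rceil}$. Fix a smooth $\omega:[0,\infty)\to[0,1]$ equal to 1 on $[0,1/8]$ and to 0 on $[1/4,\infty)$. For a small absolute constant $\kappa$, define

$$\omega_j(a)=\omega\big(\|(a_1-u_1,\dots,a_{j-1}-u_{j-1},a_j)\|\big),$$

$$\Lambda_j(x)=\phi_{v_j}(y)+\kappa\,\omega(\|y-v_j\|)\langle a_j,u_j\rangle,$$

$$h_i(x)=\sum_{j=1}^NW_{u_j}(a_j)+\frac\kappa2\|y\|^2-\kappa\sum_{j=1}^N\omega_j(a)\Big[\kappa\,\omega(\|y\|)\langle y,w_i^j\rangle+\frac{n\mathbf 1_{i\in A}}{|A|}\Lambda_j(x)\Big].$$

The first sum is block separable, and the $\omega_j$ have disjoint supports. Hence each $h_i$ is $C_1R$-smooth for an absolute constant $C_1$. Their average $h$ satisfies $h(0)-\inf h\le C_1N$.

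**Small gradients occur only at the end.** We claim that

$$\|\nabla h(x)\|<\kappa^3\quad\Longrightarrow\quad a_N\text{ is aligned with }u_N.\tag{4}$$

The last sum contributes $O(\kappa)$ to $\nabla_ah$. By Lemma 3(b), $a$ is within $O(\kappa)<1/8$ of a point of $\prod_j\{0,u_j\}$. If that point has no zero entry, (4) follows.

Otherwise, let $j$ be its first zero entry. Near $x$ we have $\omega_j=1$, and all other $\omega_{j'}$ vanish. Thus $\nabla_yh/\kappa=\nabla W_{v_j}(y)+O(\kappa)$, so $y$ is within $O(\kappa)<1/8$ of $0$ or of $v_j$.

- If $y$ is near $0$, then $\nabla_yh=\kappa\big(\nabla W_{v_j}(y)-\kappa\bar w^j\big)$.
- If $y$ is near $v_j$, then $\nabla_{a_j}h=\nabla W_{u_j}(a_j)-\kappa^2u_j$.

In both cases Lemma 3(c) gives $\|\nabla h\|\ge c\kappa^2$. For small $\kappa$ this is a contradiction, which proves (4).

**Scaling and oracle.** Put $s=2C_1R/\kappa^3$ and $f_i(x)=\frac{s^2}{C_1R}h_i(x/s)$. Each $f_i$ is 1-smooth, and the initial gap is $O(RN)\le K$ for small $c_1$. Moreover, $\nabla f(sx)=2\kappa^{-3}\nabla h(x)$. We describe queries in the coordinates of $h$.

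The oracle replaces each $w_i^j$ by the mean of $C_2$ fresh samples. At any point, at most one of these means affects the gradient, through a linear map of bounded norm. So Assumption 2 holds for a large absolute constant $C_2$.

Run a $T$-round optimizer on this instance. By Markov's inequality and (4), with probability at least $1/2$ the output of client 1 has $a_N$ aligned with $u_N$.

**The stages occur in order.** A query *enters* stage $j$ if $\|(a_1-u_1,\dots,a_{j-1}-u_{j-1},a_j)\|<1/4$. It *solves* stage $j$ if, in addition, its client belongs to $A$ and its $y$ is aligned with $v_j$. Let $e_j$ and $t_j$ be the first rounds in which these events occur. Regard outputs as queries in round $T+1$.

Fix $j$, and consider the run in which $\phi_{u_j}$, $\Lambda_j$ and all terms containing $\omega_{j'}$ with $j'>j$ are deleted. Its queries are independent of $u_j$. The deletion changes the answer to a query only if the query solves stage $j$ or has $a_j$ aligned with $u_j$.

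Hence, except with probability $Nn(T+1)e^{-d/(8N)}=o(1)$, the following holds for all $j$: every query with $a_j$ aligned with $u_j$ comes strictly after round $t_j$. Entering stage $j+1$ requires such alignment. So with probability at least $1/2-o(1)$,

$$e_1\le t_1<e_2\le t_2<\dots<e_N\le t_N\le T.$$

On this event, at least half of the stages satisfy $t_j-e_j+1\le r_0:=\lfloor2T/N\rfloor$. Therefore some fixed $j$ satisfies this inequality, with $t_j\le T$, with probability at least $1/5$.

**Simulation.** Place the real input in stage $j$. Generate everything else from shared randomness: the other inputs and their samples, all the $u_{j'}$, and the optimizer's coins.

Before round $e_j$, no answer depends on the real input. Every node can therefore compute $e_j$ and its own state at that time without communicating. If $e_j>T$, the lists are empty.

The nodes then execute the next $r_0$ rounds on the network, stopping at round $T$ if necessary. Each client answers its own queries, using its real samples and omitting $\Lambda_j$. This reproduces all queries of the true run through round $t_j$. Each client lists the $y$-parts of its queries.

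Drawing the samples takes $C_2r_0$ rounds. The optimizer works in dimension at most $2d+N$, so each of its rounds takes at most three real rounds. Set $r=(C_2+3)r_0$. ∎

Apply Lemma 4 to the following prior. For a random sign vector $v$, each sample is $v/p$ with probability $p=\min\{1,\sigma^{-2}\}$, and zero otherwise. The probability that all samples vanish and the protocol succeeds is $o(1)$. Hence $nrp\ge1/5$, and

$$r\ge c\,(1+\sigma^2/n).\tag{5}$$

### C.3 Most clients can pool their information

In this subsection and the next, let $100\le R\le cK$, let $r$ be given by Lemma 4, and put $\delta=1/R$.

**Lemma 5.** There are a set $U$ of at least $(1-6\delta)n$ clients and a time $t=O(r\log n)$ such that

$$\Phi_{2t}(S,i)\ge\frac{|S|}{16n}\qquad\text{for all }S\subseteq U,\ i\in U.$$

*Proof.* Call a set of clients *large* if it has at least $\delta n$ elements.

**Step 1.** *If $S$ is large, then the set $A=\{i:\Phi_r(S,i)<1/8\}$ is not large.*

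Give each client of $S$ the noiseless input $(n/|S|)v$, where $v$ is a random sign vector. Give the other clients zero. If $A$ were large, Lemma 4 would contradict Lemma 1.

**Step 2.** Let $t=r(\lceil\log_2n\rceil+2)$. Call a client $i$ *good* if $\Phi_t(S,i)\ge1/8$ for every large $S$. *Fewer than $2\delta n$ clients are not good.*

We grow sets $I\subseteq O$, both initially empty. We maintain that $|O|\le2|I|<2\delta n$, and that $\Phi_r([n]\setminus O,l)<1/8$ for every $l\in I$.

Suppose some $i\notin O$ is not good. By (1), there is a function $\pi$ of cost below $1/8$ with $\pi\le0$ on a large set and $\pi(i)>t$. Let $Y_k$ be the set of clients with $\pi>kr$. Applying (1) to $\pi-kr$ gives

$$\Phi_r([n]\setminus Y_k,l)<1/8\qquad\text{for all }l\in Y_{k+1}.$$

With $k=0$, Step 1 shows that $|Y_1|<\delta n$. The nested sets $Y_k\setminus O$, for $1\le k\le t/r$, all contain $i$. So some $1\le k<t/r$ satisfies $|Y_k\setminus O|\le2|Y_{k+1}\setminus O|$.

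Add $Y_{k+1}\setminus O$ to $I$, and then add $Y_k$ to $O$. This preserves the flow condition and the inequality $|O|\le2|I|$. Now $|O|<3\delta n$, so $[n]\setminus O$ is large, and Step 1 restores $|I|<\delta n$.

Each step adds a new client $i$ to $O$. When the process stops, all clients outside $O$ are good.

**Step 3.** For a good client $l$, let $Z_l$ be an inclusion-maximal set with $\Phi_t(Z_l,l)<|Z_l|/(8n)$. Take $Z_l=\emptyset$ if there is no such set. Goodness gives $|Z_l|<\delta n$. Maximality, subadditivity and monotonicity give

$$\Phi_t(S,l)\ge\frac{|S\setminus Z_l|}{8n}\qquad\text{for every }S.\tag{6}$$

Let $U$ consist of the good clients that belong to at most $n/4$ of the sets $Z_l$. Counting incidences shows that this excludes at most $4\delta n$ good clients. Thus $|U|\ge(1-6\delta)n$.

Take $S\subseteq U$, $i\in U$, and $\pi$ with $\pi\le0$ on $S$ and $\pi(i)>2t$. If the clients with $\pi\le t$ form a large set, then $\operatorname{cost}(\pi)\ge1/8$ because $i$ is good.

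Otherwise, at least $n/2$ good clients $l$ have $\pi(l)>t$. By the definition of $U$, one of them has $|S\cap Z_l|\le|S|/2$. Then (1) and (6) give $\operatorname{cost}(\pi)\ge|S|/(16n)$. ∎

By Fact 1 and repetition, all members of $U$ can simultaneously send $O(d/n)$ bits each to all of $U$ in $O(r\log n)$ rounds. We call this operation *pooling*.

### C.4 Spreading the successes

Pooling is fast only if each member has little to send. We therefore need a protocol that still succeeds after some clients are excluded, even if the exclusion depends on the samples.

Fix a finite set $\Omega\subset\mathbb R^d$ and a $\frac1{20}$-net $\mathcal Z$ of the unit sphere with $|\mathcal Z|\le41^d$. A *veto* maps each sample array in $\Omega^{n\times r}$ to a set of at most $n/1000$ clients.

**Lemma 6.** For all large $d$ and every $\Omega$, there is a randomized protocol with $O(r\log n)$ rounds, in which each client uses $r$ samples and lists at most $r$ elements of $\mathcal Z$. For every $R$-input supported on $\Omega$ and every veto, with probability at least $10^{-3}$ some member of $U$ that is not vetoed lists a vector $z$ with $\langle z,\bar w\rangle\ge\|\bar w\|/5$.

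*Proof.* There are finitely many deterministic protocols of a given length. By the minimax theorem and compactness, it suffices to succeed against each finitely supported prior on pairs (input, veto).

Fix such a prior. Let $A$ be the set of members of $U$ that are vetoed with probability at most $1/250$. By Markov's inequality, $|A|\ge|U|-n/4\ge n/2$.

Draw $b=\lceil C\log n\rceil$ independent pairs from the prior, together with their samples. Concatenate the inputs and divide by $\sqrt b$. This gives an $R$-input in dimension $bd$. Apply Lemma 4 to it with the set $A$. With the capacities of dimension $d$, the protocol takes $O(br)$ rounds.

By Hoeffding's inequality and a union bound, with probability at least $9/10$ every client in $A$ is vetoed in at most $b/200$ copies. With probability at least $1/5$, some client in $A$ lists a vector $y=(y^1,\dots,y^b)$ aligned with $\mathbf w=(\bar w^1,\dots,\bar w^b)$.

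For such a vector, let $J=\{j:\langle y^j,\bar w^j\rangle>\frac14\|y^j\|\|\bar w^j\|\}$. By Cauchy–Schwarz,

$$\tfrac12\|y\|\|\mathbf w\|<\tfrac14\|y\|\|\mathbf w\|+2\sqrt{|J|}\,\|y\|.$$

Since $\|\mathbf w\|\ge\sqrt b$, we get $|J|>b/64$. Thus, with probability at least $1/10$, there are at least $b/64-b/200\ge b/100$ copies in $J$ in which this client is not vetoed.

Now place the real input in a uniformly random position, and generate the other copies from shared randomness. Each client takes that component of every listed vector, normalizes it if it is nonzero, and rounds it to $\mathcal Z$. By exchangeability, the success probability is at least $10^{-3}$. The correlation after rounding is at least $\frac14-\frac1{20}=\frac15$. ∎

### C.5 From weak to accurate averaging

**Lemma 7.** For $1\le R\le cK$,

$$\mathsf A(R)\le C\,\frac{RT}K\,\log n\,\log^2(2R).$$

*Proof.* Use Lemmas 4–6 with radius $100R$. Put $w_U=\frac1n\sum_{i\in U}w_i$, so that $\|w_U-\bar w\|\le0.06$. Clients outside $U$ will output zero, which contributes at most $0.06$ to the mean error.

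We first give the members of $U$ a common $y$ with $\|y-w_U\|\le0.26$, with probability at least $3/4$.

**Testing candidates.** Each member forms an empirical mean $\hat w_i$ from $O(1+\sigma^2/n)$ samples. By (5), this takes $O(r)$ rounds. Put $\hat w=\frac1n\sum_{i\in U}\hat w_i$. By Chebyshev's inequality, with probability at least $0.99$ we have $\|\hat w-w_U\|\le10^{-3}$ and all $\|\hat w_i\|$ are bounded independently of $d$. Condition on empirical means with these properties.

Suppose the members hold vectors whose number and norms are bounded independently of $d$. A shared random projection, followed by rounding, preserves all their inner products to any fixed accuracy and confidence. The resulting sketches have length independent of $d$. So one pooling operation gives all members the same estimates of these inner products.

**One phase.** Start with $y=0$, and write $e=\hat w-y$. We will see that $\|e\|$ never increases while the sketches are accurate. Consequently $\|y\|\le2\|\hat w\|\le2.01R$.

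The members estimate $\|e\|$ by a number $\varrho$, with error at most $10^{-3}$. If $\varrho<1/4$, they keep $y$ from then on, and $\|y-w_U\|\le0.26$.

Otherwise let $m=\lceil n/1000\rceil$. We may assume that the dimension has been padded to a multiple of $m$. Split the rows of a fresh random rotation into equal blocks $P_1,\dots,P_m$. Each member draws $r$ fresh samples $X$. For block $j$ it uses the transformed samples

$$\frac{3\sqrt m}{2\varrho}\,P_j\Big(X-\frac n{|U|}y\Big).$$

Clients outside $U$ use zero. The average of the means in block $j$ is $\frac{3\sqrt m}{2\varrho}P_j(w_U-y)$.

For a fixed vector $x$ we have $\mathbb E\big|m\|P_jx\|^2-\|x\|^2\big|=o(1)\|x\|^2$. By Fubini's theorem, the same concentration applies to the variance of each client. So, with probability $1-o(1)$ over the rotation, every block has:

- means of norm at most $25R$;
- standard deviations at most $7\sigma$;
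- an average of norm between $1.4$ and $1.6$.

Project the transformed samples onto the ball of radius $d$, and round them to a finite $1/d$-net of that ball. This changes the means by $o(1)$ and increases the standard deviations by at most $o(1)$. Noiseless inputs stay noiseless. Each block is now a $100R$-input on a finite set.

Run the protocol of Lemma 6 on all blocks in parallel, with independent coins. Each block needs about a $1/m$ share of every arc, so this takes $O(r\log n)$ rounds. For every vector $z$ listed by a member in block $j$, estimate $\langle z,P_je\rangle$ with error at most $10^{-3}/\sqrt m$.

Now process the blocks in order. In each block, accept one vector whose estimate is at least $0.18\varrho/\sqrt m$ and whose owner has not been used before, if there is one. Every owner has at most one accepted vector, and describing it takes $O(d/n)$ bits. The owners pool these vectors, and all members update

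$$y\leftarrow y+\frac{\varrho}{6\sqrt m}\sum_{j\text{ accepted}}P_j^\top z_j .$$

**Progress.** The vectors $P_j^\top z_j$ are orthonormal, and each has inner product at least $\varrho/(6\sqrt m)$ with $e$. So each accepted vector reduces $\|e\|^2$ by at least $\varrho^2/(36m)$.

Condition on the past and the rotation. At most $m-1\le n/1000$ owners are used before block $j$. This set and the samples are jointly independent of the coins of block $j$. The set is therefore described by a mixture of vetoes.

By Lemma 6, with probability at least $10^{-3}$ an unused member lists a vector $z$ with

$$\langle z,P_je\rangle\ge\big(\tfrac15-o(1)\big)\|P_j(w_U-y)\|-\|P_j(\hat w-w_U)\|\ge0.19\,\varrho/\sqrt m .$$

The last step uses the concentration of block norms, together with $\|w_U-y\|\ge\varrho-0.002$ and $\varrho\ge1/4$. If the sketches are accurate, block $j$ then contributes a vector.

Consider the potential $\|e\|^2$, set to zero after stopping or after a failed sketch or rotation. We have shown that its expectation contracts by a factor $1-c$ in each phase. Initially it is at most $(R+1)^2$.

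Run $O(\log(2R))$ phases, with sketches chosen so that the total failure probability is at most $0.01$. By Markov's inequality, the members stop with $\|y-w_U\|\le0.26$ with overall probability at least $3/4$.

**Amplification.** Repeat the whole procedure independently $O(\log(2R))$ times. Choose an output within $0.52$ of more than half of the outputs, or zero if there is none. Project it onto the ball of radius $R$ in $\mathbb R^d$.

With probability at least $1-1/(100R)$, the result is within $0.78$ of $w_U$. Its error is always at most $2R$. The mean error over all clients is therefore at most $0.78+0.02+0.06+0.06<1$. The total time is $O(r\log n\log^2(2R))$. ∎

### C.6 Proof of Theorem 2

We first show that $\tau\le8T$. Fix clients $l\ne i$ and a random sign vector $v$. Let $f_l(x)=\frac12\|x\|^2-4n\langle v,x\rangle$, and let every other client hold $\frac12\|x\|^2$. Use exact gradients.

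Then $\nabla f(x)=x-4v$, and the initial gap is $8\le K$. With probability at least $1/2$, the output of client $i$ is within distance 2 of $4v$, and hence is aligned with $v$. Lemma 1 gives $\Phi_T(\{l\},i)\ge1/8$. Superadditivity gives $\tau\le8T$.

For $R\le cK$, Lemma 7 gives $\mathsf A(R)/R\le C\lambda^3T/K$.

For $R>cK$, use (2). We have $\tau\le8T$, and (5) at radius 1 gives $1+\sigma^2/n\le CT$. Hence

$$\mathsf A(R)/R\le CT\log(2nR)/R\le C\lambda T/K.$$

Therefore $\tau+K\Gamma\le C\lambda^3T$. ∎

## D Missing proof for Theorem 3

Pipelining along a shortest path gives $\tau=O(D+1/\alpha)$. Distance and the sender's rate give the matching lower bound.

### D.1 Upper bound

A $k$-regular graph has a dominating set of size $O(n\log(2k)/k)$. To obtain one, sample vertices with probability $\ln(k+1)/(k+1)$ and add those left undominated.

Assign each remaining vertex to an adjacent dominator, and contract the resulting clusters. The contracted graph has diameter at most $D$. Each edge of a breadth-first tree in it can be realized by a path of length at most three between dominators. So the original graph has a spanning tree of depth $O(D)$ with $O(n\log(2k)/k)$ internal vertices.

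Divide the coordinates equally among the images of this tree under all automorphisms, padding if necessary. By transitivity, each client occupies each position of the tree for a $1/n$ fraction of the coordinates.

To average at radius $R$, set

$$b=1+\Big\lceil16\Big(\frac{\sigma^2}n+\frac\sigma{\sqrt{\alpha n}}\Big)\Big\rceil,\qquad \nu=\min\Big\{1,\frac{16(R^2+\sigma^2/b)}n\Big\}.$$

Each client forms the mean $\hat w_i$ of $b$ samples and applies a shared random rotation. Using shared coins, it keeps each coordinate with probability $\nu$ and divides it by $\nu$. These choices are independent across clients and coordinates. The average of the resulting vectors has mean squared error at most

$$\frac{\sigma^2}{nb}+\mathbf 1_{\nu<1}\frac{R^2+\sigma^2/b}{n\nu}\le\frac18 .$$

Sum these vectors with the modular encoding of Lemma 2, at accuracy $1/4$. By Minkowski's inequality, its fourth-moment estimate holds with $\|\bar a\|$ replaced by $\sum_i\|\hat w_i\|/(n\nu)$. Since $\nu\ge1/n$ and $\sigma^2/b\le n$, symbols of $O(\log(2nR))$ bits suffice.

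First the leaves send their kept coordinates. Each client sends at most $2\nu d$ symbols, except on an event of probability $o(1)$ on which everyone outputs zero. Internal vertices then send partial sums up the trees, and the result down, one layer at a time. A layer with $m$ internal vertices costs each client $md/n$ symbols. Hence

$$\mathsf A(R)\le b+O\Big(D+\Big(\nu+\frac{\log(2k)}k\Big)\frac{\log(2nR)}\alpha\Big).$$

We have $\min\{1,R^2/n\}/R\le1/\sqrt n$ and $\sigma^2/(\alpha nb)\le\sigma/\sqrt{\alpha n}$. Dividing by $R$ and taking the supremum gives

$$\Gamma=\widetilde O\Big(\frac{\sigma^2}n+\frac\sigma{\sqrt{\alpha n}}+D+\frac1{\alpha k}+\frac1{\alpha\sqrt n}\Big).$$

Theorem 1 completes the upper bound.

### D.2 Lower bound

**Distance and degree.** Apply Lemma 5 with $R=100$, so that $t=O(T^\star\log n/K)$. Any two members of $U$ are within distance $2t$. By transitivity, every ball of radius $2t$ contains more than half of the vertices. Hence $D\le4t$.

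Also, for $i\in U$, we have $2t\alpha k\ge\Phi_{2t}(U\setminus\{i\},i)\ge c$. Therefore

$$T^\star\ge\frac{cK}{\log n}\Big(D+\frac1{\alpha k}\Big).$$

For the remaining terms we use the Gaussian location bound of Barnes, Han and Özgür, in the Bayesian form in which they prove it.

**Fact 2 [13].** Let $n'$ parties hold independent samples from $\mathcal N(\theta,a^2I/d)$. Let them interactively write at most $\nu d$ bits each on a blackboard. Put $E=a/\sqrt{n'\min\{\nu,1\}}$. There is a prior on $[-E/\sqrt d,E/\sqrt d]^d$ under which every estimator computed from the blackboard has mean squared error at least $cE^2$.

The cube has diameter $2E$. Projecting onto it shows that every estimator also has expected error at least $c'E$. Fix a constant $R_1\ge1$ with $c'R_1>8$.

Give data to $n'=\lfloor n/2\rfloor$ clients, and give zero inputs to the others. In an $r$-round protocol, each client broadcasts at most $\alpha rd$ bits. The outputs of the zero-input clients are determined by these broadcasts and the shared randomness.

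Take the output of a random zero-input client and multiply it by $n/n'$. For a valid averaging protocol, this estimates the average of the $n'$ means with expected error at most 6.

**Noise.** Let $r=\mathsf A(R_1)$, and give the data-holding clients samples from $\mathcal N(\theta,\sigma^2I/d)$. The mean of a client's $r$ samples is sufficient for $\theta$, so Fact 2 applies with $a=\sigma/\sqrt r$ and $\nu=\alpha r$.

If $E\ge R_1$, reduce the noise until $E=R_1$. The instance is then admissible, and Fact 2 contradicts the error bound of 6. So $E<R_1$, which gives $r\ge c\sigma/\sqrt{\alpha n}$.

**Heterogeneity.** Draw the means $w_i$ of the data-holding clients independently from $\mathcal N(\theta,n'I/d)$, and use noiseless samples. Take $\nu=R_1^{-2}$, so that $E=R_1$.

With probability $1-o(1)$, all these means have norm at most $R_2=R_1+2\sqrt n$. Their average is within expected distance 1 of $\theta$. If $\alpha\mathsf A(R_2)\le\nu$, the estimator above, projected onto the cube, would have expected error at most $7+o(1)$. This contradicts Fact 2. Hence

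$$\Gamma\ge\mathsf A(R_2)/R_2\ge c/(\alpha\sqrt n).$$

Together with (3), the last two arguments give

$$\Gamma\ge c\Big(\frac{\sigma^2}n+\frac\sigma{\sqrt{\alpha n}}+\frac1{\alpha\sqrt n}\Big).$$

Apply Theorem 2, combine it with the bound for distance and degree, and undo the normalization. ∎
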